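\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\Tor}{Tor}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\fa}{\mathfrak a}

\title{Finitely many types of invariants for two-way cell-effect models without large triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mixtures of $r$ independence models for a two-way
contingency table in which each cell of a set $S$ carries a free
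effect. We prove that, if $S$ contains no full $s\times s$
subtable, then the invariants are generated by relabelings of
finitely many polynomials that depend only on $r$ and $s$, and not
on $S$ or on the size of the table. More generally, this holds
whenever the complement of $S$ has bounded triangle number, and
the syzygies of each fixed order then have bounded degree as well.
No symmetry of $S$ is assumed. For families of patterns closed
under permutations, subtables and removal of effects, the
condition is also necessary. The bounds are not explicit.
\end{abstract}

\section{Introduction}\label{intro}

A statistical model for an $I\times J$ contingency table is a
subset of the simplex
\[
\Delta=\Big\{p=(p_{i,j}) \ :\ p_{i,j}\ge 0,\ \sum_{i,j}p_{i,j}=1\Big\},
\]
and its invariants are the polynomials that vanish on it. The
diagonal-effect model perturbs independence on the main diagonal
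of a square table. \citet{BCR} showed that its toric form and its
mixture form have the same invariants, and that two types of
binomials generate them for tables of every size. They proposed to
study more complex models, including non-square tables.

We let both ingredients of the model vary. Independence is
replaced by a mixture of $r$ independence models, and the diagonal
by an arbitrary set $S$ of special cells, such as a band, a union
of blocks or a scattered set of outliers. The invariants are then
obtained by eliminating the cells of $S$ from the ideal of
$(r+1)\times(r+1)$ minors. The same ideals describe low-rank plus
sparse matrices with a given support, and the partial matrices
that are limits of matrices with a completion of rank at most $r$.

For $r=1$ the ideal is toric, and its generators correspond to the
chordless cycles in the complement of $S$, see \citet{OH} and
\citet{AT}. For higher rank, work on finiteness has concentrated
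on the diagonal, because of its role in factor analysis.
\citet[Question 29]{DSS} asked whether finitely many types of
invariants generate the ideal of the $r$-factor model.
\citet{Draisma} proved the set-theoretic statement, for symmetric
and for general matrices, and \citet{BD} settled the two-factor
model. For general parametrizations that commute with the
symmetric group, \citet{DEKL} proved finiteness of the ideal in
the toric case. \citet{DEFM} proved set-theoretic finiteness, and
they record the question on ideals as open. These results rest on
the invariance of the model under permutations of the categories,
in the line of \citet{Cohen}, \citet{AH} and \citet{HS}. A general
set $S$ has no symmetry at all, and for unrestricted $S$ the
degrees of the generators are unbounded.

Our aim is to show that a combinatorial condition can take the
place of symmetry. We fix $r$ and a bound $\tau$ on the size of
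the triangular configurations in the complement of $S$
(Definition \ref{def-tri}). We prove that a single finite list of
polynomials then generates the invariants for all table sizes and
all such $S$ (Theorem \ref{main}). The condition holds with
$\tau=2s-1$ whenever $S$ contains no full $s\times s$ subtable. A
dichotomy follows. In a family of patterns closed under
permutations, subtables and removal of effects, the invariants are
generated in bounded degree unless the family consists of all
patterns (Theorem \ref{dichotomy}).

In Section \ref{basic} we define the models and state the main
theorem. In Section \ref{frames} we formulate a Noetherianity
theorem for partial matrices and prove its initial case, by
extending the lemma of \citet{Higman} to relations without large
triangles. Section \ref{elim} contains the inductive step, which
is the core of the paper. In Section \ref{inv} we return to the
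invariants and prove the dichotomy.

Two problems remain open. Our proof gives no explicit degree
bound, and it does not cover multi-way tables.

\section{Basic facts on cell-effect models and triangles}\label{basic}

We write $[n]=\{1,\dots,n\}$. Let $S\subseteq[I]\times[J]$ and let
$H$ be its complement.

\begin{definition}
The cell-effect model ${\mathcal M}(r,S)$ is the set of matrices
\[
p=\alpha_1a_1b_1^t+\dots+\alpha_ra_rb_r^t+\alpha_0D,
\]
where $(\alpha_0,\dots,\alpha_r)$, the $a_k$ and the $b_k$ are
probability vectors, and $D$ is a probability matrix supported on
$S$. If $S$ is empty, we take $\alpha_0=0$ and omit the last term.
\end{definition}

For $r=1$ and $S$ the diagonal, this is the mixture form of the
diagonal-effect model. As usual, we leave aside the equation
$\sum p_{i,j}=1$ and consider the ideal of the cone over the
model. Let $\cI_r(H)$ be the ideal of polynomials in the $p_c$,
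$c\in H$, that vanish on all matrices of rank at most $r$.

\begin{proposition}
The ideal of invariants of ${\mathcal M}(r,S)$ is generated by
$\cI_r(H)$.
\end{proposition}
\begin{proof}
The cone consists of the matrices $UV+D$, with $U$, $V$, $D$
non-negative, $U$ of size $I\times r$ and $D$ supported on $S$. So
$f$ is an invariant if and only if $f(UV+D)$ is the zero
polynomial. The entries of $UV+D$ in $S$ are algebraically
independent over ${\mathbb R}[U,V]$. Hence the condition says that
the coefficients of $f$, as a polynomial in the $p_c$ with
$c\in S$, lie in $\cI_r(H)$.
\end{proof}

It is convenient to draw row and column indices from one set $V$.
For an $I\times J$ table we take the disjoint union of $[I]$ and
$[J]$. For $H\subseteq V\times V$, we denote the two projections
of $H$ by $\row(H)$ and $\col(H)$, and we put
\[
H^*=\row(H)\times\col(H).
\]
The following parameter is familiar from the theory of minimum
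ranks of zero patterns.

\begin{definition}\label{def-tri}
A triangle of size $t$ in $H$ is a sequence of cells
$(i_1,j_1),\dots,(i_t,j_t)$ of $H$ such that $(i_a,j_b)\notin H$
for all $a<b$. The triangle number $\tri(H)$ is the largest size
of a triangle in $H$.
\end{definition}

The rows of a triangle are distinct, and so are its columns.
Intersecting $H$ with a rectangle does not increase $\tri(H)$.
Moreover, $\tri(H)\le1$ if and only if $H=H^*$.

\begin{lemma}\label{drop}
Let $A\subseteq V$ and suppose that $H$ meets $A\times\{j\}$. Put
$A'=\{i\in A:(i,j)\notin H\}$. Then
$\tri(H\cap(A'\times V))<\tri(H\cap(A\times V))$. The same holds
with rows and columns exchanged.
\end{lemma}
\begin{proof}
A cell of $H\cap(A\times\{j\})$ can be appended to any triangle
with rows in $A'$. In the version for columns, the new cell is put
first.
\end{proof}

\begin{example}\rm
If $S$ has at most $d$ cells in each row, then $\tri(H)\le d+1$.
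If $S$ is block diagonal, with blocks of any number and size, then
$\tri(H)\le2$. If $S$ contains no full $s\times s$ subtable, then
$\tri(H)\le 2s-1$, because the first $s$ rows and the last $s$
columns of a triangle of size $2s$ would give one. For instance,
$\tri(H)\le 3$ when $S$ is any subset of the incidence relation of
a finite projective plane.
\end{example}

\begin{theorem}\label{main}
For all $r$ and $\tau$ there is a finite set ${\mathcal F}$ of
homogeneous polynomials, vanishing on the matrices of rank at most
$r$, with the following property. For all $I$, $J$ and all
$H\subseteq[I]\times[J]$ with $\tri(H)\le\tau$, the ideal
$\cI_r(H)$ is generated by the polynomials that arise from
${\mathcal F}$ by relabeling rows and columns and involve only
cells of $H$. Moreover, for each $\ell$, the $\ell$-th module in
the minimal free resolution of $\cI_r(H)$ is generated in degrees
bounded in terms of $r$, $\tau$ and $\ell$.
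\end{theorem}

\begin{remark}\rm
A chordless cycle of length $2n$ contains a triangle of size
$n-1$. So for $r=1$ the generators have degree at most $\tau+1$.
For the diagonal we have $\tau=2$, in agreement with the quadrics
and cubics of \citet{BCR}.
\end{remark}

\section{Frames and their rings}\label{frames}

From now on $K$ is a field of characteristic zero. We use the
language of modules over a category, as in \citet{SS} and
\citet{NR}. The induction will cut a matrix into pieces, so we
allow several matrices from the start.

\begin{definition}
A type is a finite list $((\tau_1,r_1),\dots,(\tau_m,r_m))$ of
pairs of non-negative integers, called slots. A frame $\Omega$ of
this type is a finite linearly ordered set $V$ of vertices with
relations $H_1,\dots,H_m\subseteq V\times V$ such that
$\tri(H_k)\le\tau_k$. A morphism $\Omega\to\Omega'$ is an
increasing injection $V\to V'$ that maps each $H_k$ into $H_k'$.
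\end{definition}

A morphism may send a cell outside $H_k$ to a cell inside $H_k'$.
Let
\[
P(\Omega)=K[x^k_c \ :\ k\in[m],\ c\in H_k].
\]
Let $Q(\Omega)$ be its quotient by the \emph{defining minors}.
These are, for each $k$, the minors of size $r_k+1$ of $x^k$ whose
cells all lie in $H_k$. A slot with $r_k=0$ contributes nothing to
$Q$ and only restricts the morphisms.

A \emph{ring} is a functor from frames of a given type to graded
$K$-algebras, such as $P$, $Q$ or the constant ring $K$. A
\emph{module} $M$ over a ring $R$ assigns a graded
$R(\Omega)$-module to each frame, with compatible
degree-preserving maps for morphisms. Submodules and ideals are
graded subfunctors. Homogeneous elements $f_s\in M(\Omega_s)$
generate the submodule whose value at $\Omega$ is generated by all
$\iota(f_s)$ with $\iota:\Omega_s\to\Omega$.

An infinite sequence of homogeneous elements is \emph{bad} if no
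term lies in the submodule generated by the earlier terms. A
module is \emph{Noetherian} if it has no bad sequence.
Equivalently, ascending chains of submodules stabilize, or all
submodules are finitely generated. This property passes to
submodules, quotients and extensions. Up to isomorphism there are
finitely many frames of a given type and size. In particular, the
ideal of defining minors is finitely generated.

\begin{theorem}\label{noeth}
For every type, $Q$ is Noetherian.
\end{theorem}

We need two formal tools. A \emph{system of marks} assigns to each
frame a set of tuples of vertices, of a fixed length, in such a
way that morphisms send marks to marks. Rings and modules on
marked frames $(\Omega,v)$ are defined as above, using the
morphisms that preserve the mark.

\begin{lemma}\label{sum}
If $M$ is a Noetherian module on marked frames, over a ring that
does not depend on the mark, then
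$\Omega\mapsto\bigoplus_vM(\Omega,v)$ is Noetherian.
\end{lemma}
\begin{proof}
Order the marks lexicographically. For a submodule $L$ of the sum,
let $L'(\Omega,v)$ consist of the $v$-components of those elements
of $L(\Omega)$ whose components after $v$ vanish. Morphisms
strictly preserve the order of marks, so $L'$ is a submodule of
$M$. If $L_1\subseteq L_2$ and $L_1'=L_2'$, then $L_1=L_2$, by
induction on the last non-zero component. So ascending chains
stabilize.
\end{proof}

\begin{lemma}\label{transfer}
Let $R$ be a ring on a collection of frames, possibly marked, and
suppose that Theorem \ref{noeth} holds for a type $\theta'$.
Suppose that for each member $\Omega$ we have a frame $\Omega'$ of
type $\theta'$ on the same ordered set and a graded algebra
surjection $Q(\Omega')\to R(\Omega)$. If every morphism
$\Omega_1'\to\Omega_2'$ is a morphism $\Omega_1\to\Omega_2$ and
commutes with these surjections, then $R$ has no bad sequence in
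the collection.
\end{lemma}
\begin{proof}
A bad sequence would lift to a bad sequence for the type
$\theta'$.
\end{proof}

When we apply this lemma, $\Omega'$ always contains each relation
of $\Omega$ in a slot $(\tau_k,0)$, and each marked vertex $v$ as
the relation $\{(v,v)\}$ in a slot $(1,0)$. This ensures that
morphisms of the new frames are morphisms of the old ones. We will
list only the remaining slots.

We also use the multiset order of \citet{DM}. A finite multiset of
elements of a well-ordered set decreases when one element is
replaced by finitely many smaller ones, and the resulting order is
a well-order.

\begin{proposition}\label{wqo}
Fix a type and an integer $q$. Let $\Omega_1,\Omega_2,\dots$ be
frames with labelings $\lambda_s:V_s\to{\mathbb N}^q$. Then there
are $s<t$ and a morphism $\iota:\Omega_s\to\Omega_t$ with
$\lambda_s(v)\le\lambda_t(\iota v)$ coordinatewise for all $v$.
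\end{proposition}
\begin{proof}
Append to the label of $v$ the indicators of the conditions
$(v,v)\in H_k$. It is then enough to preserve labels and cells
with two distinct ends. Define the \emph{height} of
$A\subseteq V$ as the number of label coordinates that are not
constant on $A$, plus
\[
\sum_k\big(\tri(H_k\cap(A\times V))+\tri(H_k\cap(V\times A))\big).
\]
Heights are bounded, and they do not increase on passing to
subsets.

A \emph{decomposition} of a frame is a partition of $V$ into
intervals, each declared \emph{fixed} or \emph{free}, together
with a partition of each interval into non-empty \emph{classes}.
Fixed intervals must be single vertices. The weight of a free
interval is the multiset of heights of its classes. The weight of
the decomposition is the multiset of weights of its free
intervals.

Suppose that there is a counterexample. It can be equipped with
decompositions having a bounded number of classes, for instance
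one. Given any such decompositions, we can pass to a subsequence
and number the classes so that the following data do not depend on
$s$:
\begin{itemize}
\item the ordered list of fixed and free intervals, and the
classes in each;
\item the height of each class and the set of coordinates constant
on it;
\item for all $k$ and all classes $A$, $B$, whether $H_k$ meets
$A\times B$.
\end{itemize}
By Dickson's lemma we can also assume that the values of the
constant coordinates are non-decreasing in $s$. Among all
counterexamples normalized in this way, choose one of least
weight.

For $t>1$ we try to embed $\Omega_1$ in $\Omega_t$, sending each
class into the corresponding class. We first place the fixed
vertices, and then the others in increasing order. For each cell
of a relation $H_k$ of $\Omega_1$ with distinct ends, we maintain
two conditions. If both ends have been placed, the image is in
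$H_k$. If exactly one end has been placed, some vertex in the
class prescribed for the other end completes the image to a cell
of $H_k$. By the normalization, these conditions and the label
inequalities hold once the fixed vertices are placed.

Let $w$ be the next vertex and $A$ its target class. For each cell
$(w,w')\in H_k$ with $w'\ne w$, choose a vertex $j$ of $\Omega_t$
such that $H_k$ meets $A\times\{j\}$, as follows. If $w'$ has been
placed, take its image. Otherwise take a suitable vertex in the
target class of $w'$, which exists by the normalization. Forbid
the set $\{v\in A:(v,j)\notin H_k\}$. Treat the cells $(w',w)$
symmetrically. Finally, for each coordinate that is not constant
on $A$ and each value smaller than its value at $w$, forbid the
set of vertices of $A$ having that value.

Each forbidden set has smaller height than $A$, by Lemma
\ref{drop} or because a further coordinate is constant. The number
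of forbidden sets is bounded in terms of $\Omega_1$ and
$\lambda_1$. Send $w$ to the first unforbidden vertex of $A$ after
the images already chosen in the same interval. If this vertex
exists, all requirements continue to hold.

Since we have a counterexample, the process fails for every $t>1$,
at a vertex $w_n$ of some free interval. Let $w_1<\dots<w_{n-1}$
be the earlier vertices of that interval. Declare their images
fixed. They cut the target interval into $n$ gaps, and we declare
the non-empty gaps free. In the $a$-th gap, every vertex of the
target class of $w_a$ was forbidden when $w_a$ was considered. So
we can split this part of the class into boundedly many sets of
smaller height. We simply intersect the other classes with the
gap.

Each gap now has smaller weight than the interval it came from. We
have obtained decompositions of $\Omega_2,\Omega_3,\dots$ of
smaller weight, with a bounded number of classes. Normalizing them
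contradicts the minimality.
\end{proof}

We call a slot $(\tau,r)$ \emph{trivial} if $\tau\le1$ or $r=0$.
The use of the Reynolds operator in the next proof follows
\citet[Proposition 4.9]{Draisma}.

\begin{proposition}\label{base}
Theorem \ref{noeth} holds if all slots are trivial.
\end{proposition}
\begin{proof}
If $r_k>0$, then $H_k$ is a rectangle. Let $E(\Omega)$ be the
polynomial ring in the coordinates of vectors
$u^k_i,v^k_j\in K^{r_k}$, for $i\in\row(H_k)$ and $j\in\col(H_k)$.
By the two fundamental theorems of invariant theory, see
\citet{BV}, the map $x^k_{i,j}\mapsto u^k_i\cdot v^k_j$ identifies
$Q(\Omega)$ with the ring of invariants of $\prod_kGL_{r_k}$ in
$E(\Omega)$. The Reynolds operator gives $\cJ E\cap Q=\cJ$ for
every ideal $\cJ$ of $Q$. So it suffices to treat $E$.

Order the variables first by their vertex and then in a fixed way,
and use the lexicographic term order. Morphisms preserve it. Given
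a strictly increasing chain of ideals $\cJ_s$ of $E$, choose
frames $\Omega_s$ and monomials $\mu_s$ in the initial ideal of
$\cJ_{s+1}(\Omega_s)$ but not in that of $\cJ_s(\Omega_s)$. A
monomial labels each vertex by a vector of exponents. Proposition
\ref{wqo} gives $s<t$ and a morphism $\iota$ such that
$\iota(\mu_s)$ divides $\mu_t$. This contradicts the choice of
$\mu_t$.
\end{proof}

\section{Elimination of the special cells}\label{elim}

We prove Theorem \ref{noeth} by induction on the multiset of the
numbers $\tau_k+r_k$ over the non-trivial slots. By Proposition
\ref{base} we may assume that the first slot is $(\tau,r)$ with
$\tau\ge2$ and $r\ge1$. By induction, the theorem holds whenever
this slot is replaced by finitely many slots, each of which is
$(\tau-1,r)$, $(\tau,r-1)$ or trivial. The other slots stay
unchanged throughout. We write $H$ for $H_1$ and $x_c$ for
$x^1_c$, and we write $H_\Theta$ for the first relation of a frame
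$\Theta$.

Morphisms preserve the rectangle $H^*$. So we have the rings
\begin{align*}
P^*&=P[x_c:c\in H^*\setminus H],\\
Q^*&=P^*/(\text{defining minors of $Q$, all $(r+1)$-minors of $x$ on }H^*),\\
\widetilde Q&=Q[y_c:c\in H^*]/(\text{all $(r+1)$-minors of $y$ on }H^*).
\end{align*}
The ring $Q^*$ is Noetherian by Lemma \ref{transfer}, with $H^*$
in a slot $(1,r)$. We regard $Q$-modules as
$\widetilde Q$-modules on which the $y_c$ act as zero.

We will compare an ideal of $Q$ with the ideal it generates in
$Q^*$. The difference between them is controlled by a drop in
rank. At the level of sets, an induction on the rank through an
off-diagonal minor appears in \citet[Theorem 5.2]{Draisma}.

For a morphism $\iota:\Theta\to\Omega$ put
\begin{align*}
A_\iota&=\{i\in V:(i,\iota j)\in H\text{ for all }j\in\col(H_\Theta)\},\\
B_\iota&=\{j\in V:(\iota i,j)\in H\text{ for all }i\in\row(H_\Theta)\}.
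\end{align*}
Let $\fa_\iota$ be the ideal generated by the $r\times r$ minors
of $x$ whose cells lie in $H\cap(A_\iota\times B_\iota)$. A
morphism $\psi:\Omega\to\Omega'$ maps $\fa_\iota$ into
$\fa_{\psi\iota}$.

\begin{definition}
Let $M$ be a $\widetilde Q$-module. A homogeneous element
$f\in M(\Theta)$ is degenerate if there is an integer $N$ such
that $\fa_\iota^N\,\iota(f)=0$ for every morphism $\iota$ with
source $\Theta$.
\end{definition}

\begin{lemma}\label{degenerate}
A $\widetilde Q$-module generated by finitely many degenerate
elements is Noetherian.
\end{lemma}
\begin{proof}
Fix $\Theta$ and use the morphisms $\iota:\Theta\to\Omega$ as
marks. It suffices to prove that
$\bigoplus_\iota\widetilde Q/\fa_\iota^N$ is Noetherian. Filter it
by the powers of $\fa_\iota$. Up to a shift of degrees, the $n$-th
layer is a quotient of $\bigoplus\widetilde Q/\fa_\iota$, where
the mark now consists of $\iota$ and the rows and columns of $n$
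generating minors of $\fa_\iota$. By Lemma \ref{sum}, it remains
to show that the ring $\widetilde Q/\fa_\iota$ is Noetherian on
these marked frames.

The relation $H$ is the union of $H\cap(A_\iota\times B_\iota)$
and the relations
\[
H\cap\big(\{i:(i,\iota j)\notin H\}\times V\big),\qquad
H\cap\big(V\times\{j:(\iota i,j)\notin H\}\big),
\]
for $j\in\col(H_\Theta)$ and $i\in\row(H_\Theta)$, respectively.
The $r$-minors on the first piece vanish modulo $\fa_\iota$, so we
put it in a slot $(\tau,r-1)$. By Lemma \ref{drop}, each of the
other pieces fits in a slot $(\tau-1,r)$, and their number depends
only on $\Theta$. The matrix $y$ takes a slot $(1,r)$. Send the
variable of a cell $c$ in any piece to $x_c$. Lemma \ref{transfer}
now applies.
\end{proof}

Let $\cJ$ be an ideal of $P$ that contains the defining minors. We
denote by $\cJ^*$ the ideal of $P^*$ generated by $\cJ$ and all
$(r+1)$-minors of $x$ on $H^*$.

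\begin{lemma}\label{torsion}
Every homogeneous element of $(\cJ^*\cap P)/\cJ$ is degenerate.
\end{lemma}
\begin{proof}
Let $f\in\cJ^*(\Theta)\cap P(\Theta)$. Regard $x$ as a partial
matrix on $H_\Theta^*$, and border it with $n$ new rows and $n$
new columns of variables:
\[
\begin{pmatrix}x&B\\ C&W\end{pmatrix}.
\]
Let $L_n\subseteq P(\Theta)[B,C,W]$ be generated by $\cJ(\Theta)$
and the $(r+1)$-minors of this partial matrix whose entries are
all specified.

First take $n=r$, work modulo $L_r$ and invert $\det W$. Then
$x_c=(BW^{-1}C)_c$ for $c\in H_\Theta$. Use the same formula to
assign values to the other cells of $H^*_\Theta$. This defines a
homomorphism from $P^*(\Theta)$ that kills $\cJ^*(\Theta)$. Hence
$(\det W)^ef\in L_r$ for some $e\ge1$.

Now take $n=er$. The group $GL_n\times GL_n$ acts on the new rows
and columns, fixes $f$ and preserves $L_n$. Modulo the
$(r+1)$-minors of $W$, the products of $e$ minors of size $r$ of
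$W$ span an irreducible representation. Indeed, writing $W$ as a
product of an $n\times r$ and an $r\times n$ matrix identifies
this span with the tensor product of the degree $e$ parts of the
coordinate rings of two Grassmannians. The $e$-th power of a minor
is a non-zero element of the span and multiplies $f$ into $L_n$.
Therefore every product of $e$ minors of size $r$ of $W$ does so.

Let $\iota:\Theta\to\Omega$ be a morphism. Call two generating
minors of $\fa_\iota$ \emph{compatible} if every row of either one
and every column of the other form a cell of $H$. Given $e$
pairwise compatible minors, substitute their $er$ rows and $er$
columns for the new rows and columns, allowing repetitions. This
extends $\iota$ to a map $P(\Theta)[B,C,W]\to P(\Omega)$. It sends
$L_n$ into $\cJ(\Omega)$, because a specified minor goes to zero
or, up to sign, to a defining minor. So the product of the $e$
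minors multiplies $\iota(f)$ into $\cJ(\Omega)$.

It remains to find $N$ such that any list of $N$ generating minors
contains $e$ pairwise compatible ones. Let the $a$-th minor have
rows $i_{a,1},\dots,i_{a,r}$ and columns $j_{a,1},\dots,j_{a,r}$.
Give the pair $a<b$ the color $0$ if it is compatible. Otherwise
give it a color $(k,l,+)$ with $(i_{a,k},j_{b,l})\notin H$, or a
color $(k,l,-)$ with $(i_{b,k},j_{a,l})\notin H$. By Ramsey's
theorem, for some $N$ depending only on $r$, $e$ and $\tau$ there
is a monochromatic set of size $\max(e,\tau+1)$. If its color were
$(k,l,\pm)$, the cells $(i_{a,k},j_{a,l})$, in increasing or
decreasing order of $a$, would form a triangle of size greater
than $\tau$. So its color is $0$.
\end{proof}

The next result says that elimination preserves finite generation.
We filter by the degree in the eliminated variables, as in the
partial elimination ideals of \citet{Green}. The positive part of
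the associated graded ring turns out to be Noetherian by Lemma
\ref{degenerate}, and this forces the remaining generators to come
from simpler patterns.

\begin{proposition}\label{elimination}
Let $\cN$ be an ideal of $P^*$ that contains the kernel of
$P^*\to Q^*$. Then $\cN\cap P$ is a finitely generated ideal of
$P$.
\end{proposition}
\begin{proof}
Let $h$ be a new variable of degree zero. Let $R$ be the subring
of $P^*[h]$ generated by $P$, $h$ and the elements $y_c=hx_c$ for
$c\in H^*$. It has a second grading, by the exponent of $h$, which
we call the \emph{level}. In this proof, numerical subscripts on
rings and modules denote levels, and the subscript $+$ denotes the
part of positive level. For each frame, $R$ is the polynomial ring
over $P$ in $h$ and the $y_c$ with $c\notin H$. Also
\[
\overline R=R/hR=P[y_c:c\in H^*]/(y_c:c\in H).
\]
Put $\cN'=R\cap\cN[h]$. Then $\cN'_0=\cN\cap P$, and $h$ is a
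non-zerodivisor on $R/\cN'$.

\medskip\noindent\emph{Step 1: a finitely generated approximation.}
The following elements lie in $\cN'$:
\begin{itemize}
\item[(i)] the defining minors of $Q$;
\item[(ii)] the $(r+1)$-minors of $y$ on $H^*$;
\item[(iii)] $h$ times each $(r+1)$-minor of $x$ on $H^*$ that has
at most one cell outside $H$.
\end{itemize}
They come from frames of bounded size, so they generate a finitely
generated ideal. Let $G$ be the quotient of $\overline R$ by their
images. It is a quotient of $\widetilde Q$.

Each $y_c\in G(\Theta)$ is degenerate. Indeed, let $\delta$ be a
generating minor of $\fa_\iota$. If $\iota c\in H$, then
$y_{\iota c}=0$. Otherwise, bordering $\delta$ with the row and
column of $\iota c$ gives an element of the form (iii) whose image
in $\overline R$ is $\pm\delta y_{\iota c}$. Every $y_c$ comes
from a frame with at most four vertices. So $G_+$ is Noetherian by
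Lemma \ref{degenerate}.

The image of $\cN'_+$ in $G_+$ is therefore finitely generated. So
is $\cN$, because $Q^*$ is Noetherian. Let $\cL\subseteq\cN'$ be a
finitely generated bigraded ideal that contains (i)--(iii), lifts
of generators of this image, and a suitable power of $h$ times
each generator of $\cN$. Since $\cN'\cap hR=h\cN'$, we get
\[
\cN'_n=\cL_n+h\cN'_{n-1}\qquad\text{for }n\ge1 .
\]
Put $T=\cN'/\cL$. The maps $h:T_{n-1}\to T_n$ are surjective.
Every element of $T$ is killed by a power of $h$, by the last
requirement on $\cL$.

Let $Z$ be the kernel of $h$ on $R/\cL$. It is contained in $T$.
Let $F^n$ be the kernel of $h^n:T_0\to T_n$. Then $F^0=0$, the
union of the $F^n$ is $T_0$, and multiplication by $h^n$ gives
isomorphisms of $P$-modules
\begin{equation}\label{layers}
F^{n+1}/F^n\cong Z_n .
\end{equation}

\noindent\emph{Step 2: $Z$ is finitely generated over
$\overline R$.} Multiplication by $h$ identifies $Z$ with
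$Z'=(\cL\cap hR)/h\cL$, which has only positive levels. Let
$\overline\cL$ be the image of $\cL$ in $\overline R$, and put
$M=\overline R/\overline\cL$. For each frame, the exact sequence
$0\to Z'\to\cL/h\cL\to\overline\cL\to0$ gives an exact sequence
\begin{equation}\label{tor}
\Tor_2^{\overline R}(M,K)\longrightarrow Z'\otimes_{\overline R}K
\longrightarrow(\cL/h\cL)\otimes_{\overline R}K .
\end{equation}
The right term has bounded degree and level, uniformly in the
frame. We claim the same for the positive levels of the left term.
In that term the level is at most the degree. We use the exact
sequence $0\to M_+\to M\to P/\cL_0\to0$.

Let $U$ be the space of linear forms of $\overline R$. Then
$\Tor_2^{\overline R}(M_+,K)$ is a subquotient of the term
$M_+\otimes_K\bigwedge^2U$ of the Koszul complex, functorially in
the frame. This term is generated by the elements
$y_c\otimes(u\wedge u')$, where $u$ and $u'$ are variables. They
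come from frames of bounded size, and they are degenerate because
$y_c$ is. By Lemma \ref{degenerate},
$\Tor_2^{\overline R}(M_+,K)$ is finitely generated. All variables
act on it as zero, so it has bounded degree.

Let $Y\subseteq U$ be the span of the $y_c$. The part of positive
level of $\Tor_2^{\overline R}(P/\cL_0,K)$ is
\[
\big(\Tor_1^P(P/\cL_0,K)\otimes Y\big)\ \oplus\
\big(\Tor_0^P(P/\cL_0,K)\otimes\textstyle\bigwedge^2Y\big).
\]
It has bounded degree because $\cL_0$ is finitely generated. This
proves the claim.

By \eqref{tor} and the graded Nakayama lemma, $Z$ is generated by
finitely many of its bigraded pieces. Each of them is a
subquotient of the space of forms of some fixed degree in $P^*$.
That space is Noetherian over the constant ring $K$: record the
cells of a monomial as a mark, and apply Proposition \ref{base}
and Lemmas \ref{transfer} and \ref{sum}. Hence $Z$ is generated by
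finitely many bihomogeneous elements $z_k\in Z(\Theta_k)$. Let $b$
bound the number of vertices of the frames $\Theta_k$.

\medskip\noindent\emph{Step 3: reduction to smaller triangle
number.} Call a frame \emph{small} if its relation $H$ is a union
of at most $r+b+\tau$ relations of triangle number at most
$\tau-1$. We show that $T_0$ is generated by its values on small
frames.

Since $Z$ is a $G$-module, $Z(\Omega)$ is generated over
$P(\Omega)$ by the elements $\mu\,\iota(z_k)$, where
$\iota:\Theta_k\to\Omega$ and $\mu$ is a monomial in the $y_c$
that is non-zero in $G(\Omega)$. Fix such an element. The cells of
$\mu$ lie in $H^*\setminus H$.

Choose cells $(i_1,j_1),(i_2,j_2),\dots$ of $\mu$ for as long as
possible, subject to $(i_{a'},j_a)\in H$ for all $a<a'$. If we
could choose $r+1$ cells, the corresponding submatrix of $y$ would
be triangular in $G(\Omega)$. By (ii) the product of its diagonal
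entries would vanish, and so would $\mu$. The process therefore
stops after at most $r$ cells. At that point every row of $\mu$
lies in one of the sets
\[
A_a=\{i\in V:(i,j_a)\notin H\}.
\]
As $j_a\in\col(H)$, Lemma \ref{drop} gives
$\tri(H\cap(A_a\times V))\le\tau-1$.

Next choose rows one at a time, each having a cell of $H$ in a
column where the earlier rows have none. These cells form a
triangle. So at most $\tau$ rows suffice to reach every column in
$\col(H)$. Let $A$ be the union of these rows, the image of
$\iota$ and the sets $A_a$. Let $\Omega'$ be obtained from
$\Omega$ by replacing $H$ with $H'=H\cap(A\times V)$.

The frame $\Omega'$ is small, since a single row has triangle
number at most $1\le\tau-1$. The identity of $V$ is a morphism
$\Omega'\to\Omega$, and $\iota$ factors through it. The cells of
$\mu$ lie in $(H')^*$, because their rows lie in $A\cap\row(H)$
and $\col(H')=\col(H)$. Thus $\mu\,\iota(z_k)$ comes from
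$Z(\Omega')$. By \eqref{layers} and induction on $n$, each $F^n$
lies in the submodule of $T_0$ generated by its values on small
frames. So this submodule is $T_0$.

Finally, suppose that $\cN\cap P$ is not finitely generated. It is
generated by $\cL_0$ and its values on small frames, and $\cL_0$
is finitely generated and contains the defining minors. So $Q$ has
a bad sequence on small frames. This contradicts Lemma
\ref{transfer}, applied with $r+b+\tau$ slots $(\tau-1,r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{noeth}]
Let $\cJ$ be an ideal of $P$ that contains the defining minors.
Since $Q^*$ is Noetherian, there is a finitely generated ideal
$\cJ_0\subseteq\cJ$, containing the defining minors, with
$\cJ_0^*=\cJ^*$. Then
\[
\cJ/\cJ_0\ \subseteq\ (\cJ_0^*\cap P)/\cJ_0 .
\]
The module on the right is finitely generated by Proposition
\ref{elimination}, and its generators are degenerate by Lemma
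\ref{torsion}. It is Noetherian by Lemma \ref{degenerate}. Hence
$\cJ/\cJ_0$ is finitely generated, and so is $\cJ$. This completes
the induction.
\end{proof}

\section{Invariants of cell-effect models}\label{inv}

We first prove a more general form of Theorem \ref{main}. It
allows any fixed polynomial parametrization, and several tables
that share parameters and have different sets of special cells.

\begin{theorem}\label{general}
Fix $\tau$ and polynomials $\phi_1,\dots,\phi_m\in K[w,u,v]$,
where $w$, $u$, $v$ are finite tuples of variables and $u$, $v$
have the same length. For $H_1,\dots,H_m\subseteq[n]\times[n]$
with $\tri(H_k)\le\tau$, let $\cI$ be the ideal of
$P=K[x^k_c:c\in H_k]$ generated by the homogeneous polynomials
that vanish under $x^k_{i,j}\mapsto\phi_k(w,u_i,u_j)$.

There is a finite set of such polynomials, independent of $n$ and
of the $H_k$, such that $\cI$ is generated by those of their
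relabelings that lie in $P$. For each $\ell$, the degrees
occurring in $\Tor_\ell^P(P/\cI,K)$ are bounded independently of
$n$ and of the $H_k$.
\end{theorem}
\begin{proof}
If $\phi_k$ has $r_k$ terms, then the matrix
$(\phi_k(w,u_i,u_j))$ has rank at most $r_k$. So $\cI$ is an ideal
on frames of type $((\tau,r_1),\dots,(\tau,r_m))$, and it contains
the defining minors. By Theorem \ref{noeth} it is finitely
generated. The image of a generator under a morphism is a
relabeling that lies in $P$. Conversely, every relabeling that
lies in $P$ belongs to $\cI$.

Let $U$ be the space of linear forms of $P$. The Koszul term
$(P/\cI)\otimes\bigwedge^\ell U$ is a quotient of a finite direct
sum of shifts of modules $\bigoplus_vQ$, where the marks $v$
record $\ell$ cells. These modules are Noetherian by Theorem
\ref{noeth} and Lemmas \ref{transfer} and \ref{sum}. So
$\Tor_\ell^P(P/\cI,K)$ is finitely generated. The variables act on
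it as zero, and hence its degrees are bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Theorem \ref{general} with $K={\mathbb R}$, $m=1$, $n=I+J$
and $\phi_1=u_1v_{r+1}+\dots+u_rv_{2r}$. Use the first $I$ indices
for the rows and the last $J$ for the columns.
\end{proof}

\begin{remark}\rm
The choice $\phi_1=u_1v_1+\dots+u_rv_r$ gives the Gaussian
$r$-factor model whose errors may be correlated along the edges of
a graph. Here $S$ consists of the diagonal and the edges, and the
conclusion holds uniformly over all graphs for which
$\tri(H)\le\tau$. For graphs without edges we have $\tau=2$. This
special case gives an affirmative answer to the ideal-theoretic
question of \citet{DSS}.
\end{remark}

Some restriction on $S$ is needed for every rank.

\begin{proposition}\label{cycle}
For all $r\ge1$ and $n\ge2$ there is a set $H$ such that
$\cI_r(H)$ is non-zero and has no non-zero element of degree less
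than $n$.
\end{proposition}
\begin{proof}
Write a square table of size $n+r-1$ as
$\left(\begin{smallmatrix}X&B\\ C&W\end{smallmatrix}\right)$, with
$X$ of size $n$. Let $H$ consist of all cells of $B$, $C$, $W$ and
the cells $(i,i)$, $(i,i+1)$ of $X$, with indices modulo $n$. When
$W$ is invertible, the table has rank at most $r$ if and only if
$Y=X-BW^{-1}C$ has rank at most one. So
\[
(\det W)^n\Big(\prod_iY_{i,i}-\prod_iY_{i,i+1}\Big)
\]
is a non-zero element of $\cI_r(H)$.

If we remove one of the $2n$ cells in $X$, the others form a path,
and any non-zero values on a path extend to a matrix $Y$ of rank
one. The remaining cells of $H$ are thus algebraically
independent. Hence every non-zero element of $\cI_r(H)$ involves
each of the first $n$ rows. The ideal is homogeneous in each row
separately, so such an element has degree at least $n$.
\end{proof}

A \emph{pattern} is a set $S$ of special cells together with the
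size of its table. We conclude by showing that, for two natural
kinds of families, the triangle number is the only obstruction to
a degree bound.

\begin{theorem}\label{dichotomy}
Fix $r\ge1$. Let ${\mathcal S}$ be a family of patterns closed
under permuting rows, permuting columns and passing to subtables.
Assume also that ${\mathcal S}$ is closed either under removing
cells from $S$, or under both unions and intersections of patterns
of the same size. The following are equivalent:
\begin{itemize}
\item[(i)] the invariants of the models ${\mathcal M}(r,S)$,
$S\in{\mathcal S}$, are generated in bounded degree;
\item[(ii)] the complements of the members of ${\mathcal S}$ have
bounded triangle number;
\item[(iii)] ${\mathcal S}$ is not the family of all patterns.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem \ref{main} shows that (ii) implies (i), and Proposition
\ref{cycle} shows that (i) implies (iii). Suppose that (ii) fails.
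We prove that ${\mathcal S}$ contains every pattern.

A triangle of size $2n$ in the complement of $S$ yields a full
$n\times n$ subtable of $S$. If cells may be removed, we obtain
every $n\times n$ pattern, for every $n$.

In the other case we work with the complements $H$, which form a
family with the same closure properties. Apply Ramsey's theorem to
the cells below the diagonal of a large triangle. For each $n$,
this shows that the family contains the $n\times n$ diagonal or
the full lower triangular set of size $n$. Reversing the rows and
columns of the latter and intersecting gives the diagonal again.
So the family contains the supports of all permutation matrices.
For $n\ge3$ their intersections give every single cell and the
empty set, and unions then give every $n\times n$ pattern.

In both cases, passing to subtables gives the patterns of all
sizes.
\end{proof}

\end{document}
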